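# A SHORT PROOF OF THE BOUNDS FOR THE MEAN AND DISPERSION OF THE MOORE-PENROSE INVERSE OF A WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imori and von Rosen bounded the mean and the dispersion of the Moore-Penrose inverse of a $p\times p$ Wishart matrix with $n$ degrees of freedom and a positive definite scale matrix, for $p>n+1$ and $p>n+3$, respectively. All of their bounds are derived here, with the same constants, from one almost sure inequality for a quadratic form in the inverse. The inequality involves only a beta variable and an independent chi-squared variable. Its proof needs no Jacobian, no matrix density and no formula for the moments of a random matrix.

## 1. Introduction.

Let $p>n\ge 1$, let $\Sigma$: $p\times p$ be real and positive definite, and let $Y$: $p\times n$ have independent $N(0,1)$ entries. Then

$$W=\Sigma^{1/2}YY'\Sigma^{1/2} \tag{1.1}$$

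follows the Wishart distribution $W_p(\Sigma,n)$, where the prime stands for transposition and square roots are taken positive definite. With probability one $W$ has rank $n$, so it cannot be inverted. Its Moore-Penrose inverse $W^+$ is the unique matrix $G$ such that $WGW=W$, $GWG=G$, and both $WG$ and $GW$ are symmetric. It is a common substitute for $W^{-1}$ when there are more variables than observations, for instance in discriminant analysis, growth curve models and portfolio selection (see [1, 4]).

For $\Sigma=I_p$, Cook and Forzani [3] found the mean $E[W^+]$ and the dispersion $D[W^+]$ by combining invariance with the moments of the inverse Wishart distribution. For general $\Sigma$, Imori and von Rosen [4, Theorems 3.2–3.5] gave bounds in terms of the extreme eigenvalues of $\Sigma$. Asymptotic results, with $p$ and $n$ growing proportionally, were later obtained by Bodnar and Parolya [2].

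The proof in [4] is the only earlier proof of these bounds known to us. It evaluates matrix integrals, first for the mean and then for the second moments. It uses two Jacobians, the Wishart density, three integrals over semi-orthogonal matrices, and the means and dispersion matrices of both the Wishart and the inverse Wishart distributions.

Each of the bounds, however, is a statement about the scalar $\alpha'W^+\alpha$ for a fixed vector $\alpha$. We show that this scalar is the squared length of a vector of least squares coefficients, divided by an independent chi-squared variable. The length is estimated before any expectation is taken, and this makes all the tools just listed unnecessary. The resulting inequality, Theorem 3.1, gives the four theorems of [4] together, and it applies equally to higher moments.

Two ingredients are shared with [4]: a semi-orthogonal factor is split off from $Y$, and the estimates (3.5) and (3.6) below are a vector form of [4, Lemma 2.4]. The chi-squared step is the classical device behind the distribution of Hotelling's $T^2$ (see [6, Theorem 3.2.12]). The independence of the polar factors of $Y$ is also classical. Marzetta, Tucci and Simon [5, Proposition 1] used it to compute the complex analogue of $E[\operatorname{tr}W^+]$. Everything needed from these sources is proved below.

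## 2. Preparation.

The largest and smallest eigenvalues of $\Sigma^{-1}$ are denoted by $\lambda_1$ and $\lambda_p$, and $\|\cdot\|$ is the Euclidean norm. The dispersion $D[W^+]$ is the covariance matrix of $\operatorname{vec}W^+$. Matrices are compared in the two senses used in [4].

**Definition 2.1.** Let $A$ and $C$ be symmetric matrices of the same size.

(i) For size $p\times p$, $A\le C$ means that $\alpha'A\alpha\le\alpha'C\alpha$ for every $\alpha\in\mathbb R^p$.

(ii) For size $p^2\times p^2$, $A\preceq C$ means that $(\alpha\otimes\alpha)'A(\alpha\otimes\alpha)\le(\alpha\otimes\alpha)'C(\alpha\otimes\alpha)$ for every $\alpha\in\mathbb R^p$.

The only lemma collects three standard consequences of the rotation invariance of $Y$.

**Lemma 2.2.** *Put $V=Y'Y$ and $U=YV^{-1/2}$, so that $U'U=I_n$. Then*

(i) *$U$ and $V$ are independent;*

(ii) *$\|U'x\|^2\sim\mathrm{Beta}(n/2,(p-n)/2)$ for every unit vector $x\in\mathbb R^p$;*

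(iii) *$1/(e'V^{-1}e)\sim\chi^2_{p-n+1}$ for every unit vector $e\in\mathbb R^n$.*

*Proof.* Let $\Gamma$ be a uniformly (Haar) distributed orthogonal $p\times p$ matrix, independent of $Y$. Since $\Gamma Y$ is distributed as $Y$, the pair $(\Gamma U,V)$ is distributed as $(U,V)$. Given any value of $Y$, the matrix $\Gamma U$ is distributed as the first $n$ columns of $\Gamma$. This proves (i).

It also shows that $U'x$ is distributed as the first $n$ coordinates of the uniform unit vector $\Gamma'x$. Such a vector can be written $g/\|g\|$ with $g\sim N_p(0,I_p)$, and (ii) follows.

In (iii), rotating $Y$ from the right allows us to take $e=(1,0,\dots,0)'$. By the Schur complement formula, $1/(V^{-1})_{11}$ is the squared distance from the first column of $Y$ to the span of the other $n-1$ columns. Given those columns, it is $\chi^2_{p-n+1}$. □

For $B\sim\mathrm{Beta}(n/2,(p-n)/2)$, $Q\sim\chi^2_{p-n+1}$ and an integer $k\ge1$, recall that

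$$b_k:=E[B^k]=\prod_{j=0}^{k-1}\frac{n+2j}{p+2j},\qquad q_k:=E[Q^{-k}]=\prod_{j=0}^{k-1}\frac1{p-n-1-2j}. \tag{2.2}$$

The second formula holds when $p>n+2k-1$. Otherwise $q_k=\infty$.

## 3. Main results.

### 3.1. Bounds for a quadratic form in $W^+$.

**Theorem 3.1.** *Let $W$ be given by (1.1), with $p>n$ and $\Sigma>0$, and fix a nonzero $\alpha\in\mathbb R^p$. There are independent variables $B\sim\mathrm{Beta}(n/2,(p-n)/2)$ and $Q\sim\chi^2_{p-n+1}$ such that, almost surely,*

$$\frac{\lambda_p^2\,(\alpha'\Sigma\alpha)\,B}{Q}\ \le\ \alpha'W^+\alpha\ \le\ \frac{\min\{\lambda_1^2\,(\alpha'\Sigma\alpha)\,B,\ \lambda_1\,\alpha'\alpha\}}{Q}. \tag{3.3}$$

*Proof.* Put $Z=\Sigma^{1/2}U$ and $Z^+=(Z'Z)^{-1}Z'$. Then $W=ZVZ'$ and $W^+=(Z^+)'V^{-1}Z^+$. Indeed, since $Z^+Z=I_n$, the product of these two matrices in either order is the orthogonal projector $ZZ^+$, which leaves both of them unchanged. Hence

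$$\alpha'W^+\alpha=c'V^{-1}c,\qquad\text{where}\quad c=Z^+\alpha=(Z'Z)^{-1}U'\Sigma^{1/2}\alpha. \tag{3.4}$$

Define

$$B=\frac{\|U'\Sigma^{1/2}\alpha\|^2}{\alpha'\Sigma\alpha},\qquad Q=\frac{\|c\|^2}{c'V^{-1}c}.$$

By Lemma 2.2 (ii), $B$ has the stated distribution, and in particular $c\ne0$ almost surely. The vector $c$ is a function of $U$ alone. By Lemma 2.2 (i) and (iii), the conditional distribution of $Q$ given $U$ is therefore $\chi^2_{p-n+1}$. Thus $Q$ is independent of $U$, and so of $B$.

Since $\alpha'W^+\alpha=\|c\|^2/Q$, it remains to bound $\|c\|^2$. As $U'U=I_n$, the eigenvalues of $Z'Z=U'\Sigma U$ lie in $[1/\lambda_1,1/\lambda_p]$. The expression for $c$ in (3.4) then gives

$$\lambda_p^2\,(\alpha'\Sigma\alpha)\,B\le\|c\|^2\le\lambda_1^2\,(\alpha'\Sigma\alpha)\,B. \tag{3.5}$$

Finally, $Zc=ZZ^+\alpha$ is an orthogonal projection of $\alpha$, so

$$\|c\|^2\le\lambda_1\|Zc\|^2\le\lambda_1\,\alpha'\alpha. \tag{3.6}$$

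Dividing (3.5) and (3.6) by $Q$ gives (3.3). □

The variable $Q$ can be described through $W$ and $\Sigma$ directly. With $P=WW^+$ we have $P\alpha=Zc$ and $Z'\Sigma^{-1}Z=I_n$, whence

$$Q=\frac{\alpha'P\Sigma^{-1}P\alpha}{\alpha'W^+\alpha}\sim\chi^2_{p-n+1}.$$

This is the singular counterpart of the familiar relation $\alpha'\Sigma^{-1}\alpha/\alpha'W^{-1}\alpha\sim\chi^2_{n-p+1}$ for $n\ge p$.

Now raise (3.3) to the power $k$ and take expectations, using independence and (2.2). For $p>n+2k-1$ and every $\alpha\in\mathbb R^p$ this yields

$$b_kq_k\lambda_p^{2k}(\alpha'\Sigma\alpha)^k\le E[(\alpha'W^+\alpha)^k]\le\min\{b_kq_k\lambda_1^{2k}(\alpha'\Sigma\alpha)^k,\ q_k\lambda_1^k(\alpha'\alpha)^k\}. \tag{3.7}$$

In particular, the diagonal entries of $W^+$ have finite $k$th moments. So do the other entries, because $W^+$ is positive semi-definite. The results of [4] are the cases $k=1$ and $k=2$.

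### 3.2. Bounds for $E[W^+]$.

**Theorem 3.2.** (Imori and von Rosen [4, Theorems 3.2 and 3.3]) *Suppose that $W\sim W_p(\Sigma,n)$ with $\Sigma>0$ and $p>n+1$, and put $a_1=n/\{p(p-n-1)\}$. Then*

$$a_1\lambda_p^2\,\Sigma\le E[W^+]\le a_1\lambda_1^2\,\Sigma,\qquad E[W^+]\le\frac{\lambda_1}{p-n-1}\,I_p.$$

*Proof.* This is (3.7) with $k=1$, since $q_1=1/(p-n-1)$ and $b_1q_1=a_1$. □

For $\Sigma=I_p$ the two-sided bound reduces to $E[W^+]=a_1I_p$, the formula of Cook and Forzani [3].

### 3.3. Bounds for $D[W^+]$.

**Theorem 3.3.** (Imori and von Rosen [4, Theorems 3.4 and 3.5]) *Suppose that $W\sim W_p(\Sigma,n)$ with $\Sigma>0$ and $p>n+3$, and let*

$$q_2=\frac1{(p-n-1)(p-n-3)},\qquad d=\frac{n(n+2)}{p(p+2)}\,q_2.$$

*Then, with $\alpha\in\mathbb R^p$ arbitrary,*

(i) $d\lambda_p^4(\alpha'\Sigma\alpha)^2\le E[(\alpha'W^+\alpha)^2]\le d\lambda_1^4(\alpha'\Sigma\alpha)^2$;

(ii) $E[(\alpha'W^+\alpha)^2]\le q_2\lambda_1^2(\alpha'\alpha)^2$;

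(iii) $D[W^+]\preceq(d\lambda_1^4-a_1^2\lambda_p^4)(\Sigma\otimes\Sigma)$;

(iv) $D[W^+]\preceq q_2\lambda_1^2I_{p^2}-a_1^2\lambda_p^4(\Sigma\otimes\Sigma)$.

*Proof.* Statements (i) and (ii) are (3.7) with $k=2$, since $b_2q_2=d$. The lower bound in Theorem 3.2 gives

$$(\alpha\otimes\alpha)'D[W^+](\alpha\otimes\alpha)=\operatorname{Var}(\alpha'W^+\alpha)\le E[(\alpha'W^+\alpha)^2]-a_1^2\lambda_p^4(\alpha'\Sigma\alpha)^2.$$

Inserting the upper bounds in (i) and (ii) proves (iii) and (iv), respectively, because $(\alpha'A\alpha)^2=(\alpha\otimes\alpha)'(A\otimes A)(\alpha\otimes\alpha)$. □

These constants are exactly those of [4]. There $d$ is called $d(n,p)$, and $q_2$ appears as $2c_1+c_2$, with $c_1=\{(p-n)(p-n-1)(p-n-3)\}^{-1}$ and $c_2=(p-n-2)c_1$. Indeed, $2c_1+c_2=(p-n)c_1=q_2$.

Theorem 3.1 also shows that, for singular $W$, the conditions $p>n+1$ and $p>n+3$ cannot be weakened. If $n<p\le n+2k-1$, then $q_k=\infty$, and the lower bound in (3.3) gives $E[(\alpha'W^+\alpha)^k]=\infty$ for every $\alpha\ne0$.
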